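# A Memory Threshold for Markov Chain Approximations to Choice Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov chain choice model of Blanchet, Gallego and Goyal, a customer who finds a product unavailable moves on with probabilities that depend only on that product. We determine how far their approximation of random utility models can be improved by letting transitions depend on the last $k$ products tried. We measure error in total variation, on the worst offer set of the worst random utility model on $n$ products. When revisits are allowed, there is a sharp threshold at $k^*=\ln n/\ln\ln n$. For every fixed $\delta\in(0,1)$, order $(1+\delta)k^*$ gives polynomially small error, while order $(1-\delta)k^*$ leaves error at least $1/8-o(1)$. At order $o(k^*)$ the error tends to one. These lower bounds hold however the chain is calibrated. Exact representation, or approximation within any fixed multiplicative factor, takes order $(1+o(1))n/\log_2 n$. When revisits are forbidden and $2\le k\le n/4$, the optimal error is $\Theta(\min\{1,\ln n/(k\ln k)\})$. Finally, with revisits, order two gives vanishing error on offer sets of size $o(n)$, although assortment optimization is already hard to approximate at that order.

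*Key words:* choice modeling; higher-order Markov chains; random utility; lower bounds

## 1. Introduction

A firm that plans an assortment has to predict where demand goes when products are withheld. Random utility models describe this substitution by a distribution over preference lists, an object with exponentially many parameters. Blanchet et al. (2016) replace the list by the path of a Markov chain on the products. Their chain is exact for the multinomial logit (MNL) model, and its optimal assortment can be found in polynomial time. For mixtures of MNL models (MMNL), they bound its relative error in terms of a spectral quantity and the largest share of a segment's first choices that is not offered. The bounds are informative for large offer sets and deteriorate for small ones.

The chain loses accuracy because it forgets which products the customer has already tried. The natural remedy is a chain of order $k$, which remembers the last $k$ of them. Order $n$ represents every random utility model on $n$ products. On the other hand, a chain of order two already has about $n^3$ parameters, far more than an approximate description of a random utility model requires. This leaves a wide range of possible answers to a basic question: how much memory makes the Markov chain approximation valid for all random utility models and all offer sets?

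### 1.1. Our Contributions

We answer this question with matching upper and lower bounds. All bounds concern the worst case over random utility models, or equivalently over MMNL models. Chains may revisit products, as in the original model, unless we say otherwise. Let $k^*=\ln n/\ln\ln n$.

**A Sharp Threshold.** For every fixed total variation error $\epsilon\in(0,1/8)$, the smallest sufficient order is $(1+o(1))k^*$ (Theorem 4.1). If $k=o(k^*)$, there is a model on which every chain of order $k$ has error $1-o(1)$ (Theorem 4.2). In that model, for each chain, some offer set contains a group of products that captures almost all of the true demand and almost none of the predicted demand. Both lower bounds apply even to chains designed with full knowledge of the true model.

**Exact Representation and Relative Error.** Every mixture of $K$ MNL models is exactly a chain of order $(1+o(1))\ln K/\ln\ln K$, whatever the number of products. Every random utility model is exactly a chain of order $(1+o(1))n/\log_2 n$ (Theorem 3.1). Both leading constants are optimal. The second remains optimal if the choice probabilities may be wrong by any fixed factor (Theorem 4.3).

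**Chains without Revisits.** These constructions store information in the pattern of revisits. One may instead require every path to be a preference list without repetitions. The threshold is then replaced by a gradual trade-off: for $2\le k\le n/4$, the optimal error is $\Theta(\min\{1,\ln n/(k\ln k)\})$ (Theorem 5.1).

**Small Offer Sets and Assortment Optimization.** Blanchet et al. (2016) identify offer sets of size $o(n)$ as the difficult case for their approximation. On these sets, order one can have error arbitrarily close to one, whereas order two achieves vanishing error (Theorem 6.1). We also show that, for fixed $\epsilon$, a single chain of order $O(k^*)$ yields a $(1-\epsilon)$-optimal assortment for every nonnegative revenue vector. However, the optimization problem is hard to approximate from order two onward (Theorem 6.2).

Our upper bounds construct a chain from the true model. They are representation results and do not provide estimators from sales data.

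### 1.2. Related Work

The closest work is Blanchet et al. (2016), following a simulation study by Zhang and Cooper (2005). Their tight example concerns the first-order chain obtained from their calibration formula. Akchen et al. (2026) give a three-product mixture model that no first-order chain represents exactly. In the other direction, Berbeglia (2016) shows that a broad class of random walk models, including the Markov chain model, consists of random utility models. To our knowledge, the order needed to approximate all random utility models has not been determined before, and no lower bound growing with $n$ was known.

McFadden and Train (2000) show that mixed logit models approximate general random utility models. Chierichetti et al. (2021) make this quantitative and prove that $\widetilde\Theta(n^2)$ bits are necessary and sufficient for an approximate description. Lemma 2.3 is their sampling argument. A bound on description length of this size cannot exclude even order two, so our main lower bounds use a different obstruction. We also use the representation of a random utility model by a walk on subsets, which goes back to Falmagne (1978); see also Fiorini (2004).

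Sharan et al. (2018) study short windows in sequence prediction. They show that order $O(\epsilon^{-1}\log m)$ predicts a hidden Markov model with $m$ states to average Kullback–Leibler error $\epsilon$ per step. In our problem the sequence may be designed, but the distribution of its first visit to every set must be correct.

Several of our tools are standard. Lemma 4.1 is a bottleneck argument in the spirit of common information (Wyner 1975), and Lemma 3.1 uses a circulating register with a synchronization marker. Theorem 4.3 counts sign patterns following Warren (1968) and Goldberg and Jerrum (1995). The hardness result in Theorem 6.2 is a direct consequence of Aouad et al. (2018).

**Outline.** Section 2 defines the model and Section 3 gives the exact representations. Section 4 proves the threshold and the other lower bounds for general models. Section 5 treats chains without revisits, and Section 6 treats small offer sets and assortment optimization. The lemmas are proved in the appendices.

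## 2. Higher-Order Markov Chain Choice Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of products, let $0$ be the no-purchase alternative, and write $S_+=S\cup\{0\}$. A *random utility model* (RUM) is a distribution over permutations of $\mathcal N_+$. A customer who is offered $S$ selects the first element of $S_+$ in her permutation. Her *list* is the part of the permutation up to and including $0$. We write $\pi(j,S)$ for the probability of selecting $j$, and $\pi(G,S)=\sum_{j\in G}\pi(j,S)$.

A *window* is a word of at most $k$ products, possibly empty. A *chain of order $k$* assigns to each window $w$ a distribution $\rho(w,\cdot)$ on $\mathcal N_+$. Its *path* $X_1,X_2,\dots$ is generated by drawing $X_{t+1}$ from $\rho(W_t,\cdot)$, where $W_t$ consists of the last $\min\{t,k\}$ symbols of $X_1\cdots X_t$. The path ends when $0$ is drawn.

ASSUMPTION 2.1. *The path reaches $0$ with probability one.*

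This assumption says that the choice probabilities are defined for the empty offer set. The choice probability $\hat\pi(j,S)$ is the probability that $j$ is the first element of $S_+$ on the path. For $k=1$ we recover the model of Blanchet et al. (2016), with the empty window supplying the arrival probabilities. We allow self-transitions, which add no generality when $k=1$. A chain is *self-avoiding* if, with probability one, no product appears twice on its path.

### 2.1. Approximation Error

The total variation error on $S$, and the error over all offer sets, are
$$
\Delta_S(\pi,\hat\pi)=\max_{G\subseteq S_+}\big(\pi(G,S)-\hat\pi(G,S)\big),\qquad
\Delta(\pi,\hat\pi)=\max_{S\subseteq\mathcal N}\Delta_S(\pi,\hat\pi).
$$
We study
$$
\mathrm{err}(n,k)=\sup_{\pi}\ \inf_{\hat\pi}\ \Delta(\pi,\hat\pi),
$$
where $\pi$ ranges over RUMs on $n$ products and $\hat\pi$ over chains of order $k$. Restricting $\hat\pi$ to self-avoiding chains defines $\mathrm{err}^\circ(n,k)$.

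### 2.2. Basic Properties

The following three lemmas are proved in Appendix A.

LEMMA 2.1. *Both $\mathrm{err}$ and $\mathrm{err}^\circ$ are nondecreasing in $n$ and nonincreasing in $k$. Every mixture of $K$ lists is a limit, in the distance $\Delta$, of mixtures of $K$ MNL models with positive weights.*

Hence restricting $\pi$ to MMNL models changes neither supremum.

LEMMA 2.2. *Consider a random finite word of products followed by $0$. Suppose that, given any history of at least $k$ products, the conditional distribution of the next symbol is a fixed function of the last $k$ symbols. Then the word is distributed as the path of a chain of order $k$.*

LEMMA 2.3. *Let $\pi_K$ be the uniform mixture of $K$ permutations drawn independently from a RUM $\pi$.*

*(a) With probability at least $1-2(3/e^2)^n>0$, we have $\Delta(\pi,\pi_K)\le\sqrt{n/K}$.*

*(b) Let $1\le s\le n$. With positive probability, $\Delta_S(\pi,\pi_K)\le\sqrt{s\ln(2en/s)/K}$ for all $S$ with $|S|\le s$.*

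## 3. Exact Representation by Higher-Order Chains

Returning to a product that has already been tried never changes a customer's choice. A chain can therefore use such products as an alphabet in which to record information. This leads to the following representations.

THEOREM 3.1. *(a) Let $q\ge2$ and $\ell\ge1$ be integers. Every mixture of at most $q^\ell$ first-order chains has the same choice probabilities as a chain of order $\ell+2q+5$. In particular, as $K\to\infty$, order $(1+o(1))\ln K/\ln\ln K$ represents every mixture of $K$ MNL models or $K$ lists, uniformly in $n$.*

*(b) Every RUM on $n$ products has the same choice probabilities as a chain of order $(1+o(1))n/\log_2n$.*

Both parts follow from one simulation. A *$(q,\ell)$-register model* keeps a register $h\in[q]^\ell$, where $[q]=\{1,\dots,q\}$. The initial value of the register may be random. At each step the model draws $j\in\mathcal N_+$ from a distribution $p(\cdot\mid h,i)$, where $i$ is the previous draw, or a start symbol at the first step. If $j=0$, it stops. Otherwise each digit $h_s$ is replaced by $\phi_s(h_s,j)$, for fixed functions $\phi_1,\dots,\phi_\ell$. We require that it stop with probability one. The customer selects the first draw that lies in $S_+$.

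LEMMA 3.1. *Every $(q,\ell)$-register model has the same choice probabilities as a chain of order $\ell+2q+5$.*

We prove Lemma 3.1 in Appendix B.

*Proof of Theorem 3.1.* (a) Store the customer's segment in the register and never change it. Lemma 3.1 gives the first statement. A list is a deterministic first-order chain. An MNL model is the first-order chain that draws independently from its normalized weights. For large $k$, take $q=\lfloor k/\ln k\rfloor$ and $\ell=k-2q-5$. Then order $k$ accommodates
$$
q^\ell=k^{(1-o(1))k} \tag{3.1}
$$
segments, which gives the second statement.

(b) For $A\subseteq\mathcal N$ and $j\in\mathcal N_+\setminus A$, let $\nu(A,j)$ be the probability that the set of elements preceding $j$ in the random permutation is exactly $A$. Let $\nu(A)=\sum_j\nu(A,j)$, the probability that the first $|A|$ elements form $A$.

Consider the process that, having drawn the set $A$, draws $j$ with probability $\nu(A,j)/\nu(A)$. For nonempty $A$ we have $\nu(A)=\sum_{i\in A}\nu(A\setminus\{i\},i)$. By induction on $|A|$, the process reaches $A$ with probability $\nu(A)$. It therefore selects $j\in S_+$ with probability
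$$
\sum_{A\subseteq\mathcal N\setminus S}\nu(A,j)=\pi(j,S).
$$

Store the indicator vector of $A$ in $\ell=\lceil n/b\rceil$ digits of $b=\lfloor\log_2(n/\ln^2n)\rfloor$ bits each. Inserting $j$ is an update of the permitted form. Lemma 3.1 with $q=2^b$ gives order $(1+o(1))n/\log_2n$. □

## 4. General Choice Models

### 4.1. The Threshold for Additive Error

THEOREM 4.1. *Fix $\delta\in(0,1)$ and let $k^*=\ln n/\ln\ln n$.*

*(a) As $k\to\infty$, uniformly in $n$,*
$$
\mathrm{err}(n,k)\le\sqrt n\;k^{-(1/2-o(1))k}.
$$
*In particular, $\mathrm{err}(n,k)\le n^{-\delta/2+o(1)}$ when $k\ge(1+\delta)k^*$.*

*(b) For all large $n$ there is a uniform mixture $\pi$ of fewer than $n$ lists such that every chain of order $k\le(1-\delta)k^*$ satisfies*
$$
\max_{S\subseteq\mathcal N}\ \max_{j\in S_+}|\pi(j,S)-\hat\pi(j,S)|\ge\tfrac18-o(1).
$$

Part (b) concerns a single choice probability, so the threshold is the same for that weaker notion of error. By Lemma 2.1, it also shows that the order $(1+o(1))\ln K/\ln\ln K$ in Theorem 3.1(a) is optimal.

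The obstruction has a simple interpretation. Customers first try some of roughly $\ln n$ popular products and then move to one of roughly $n$ niche products. The popular products that a customer tries determine her niche product. A window of popular products carries about $k\ln\ln n$ units of information, while identifying the niche product takes $\ln n$.

The next lemma makes this bottleneck precise. Fix a chain and a set $U\subseteq\mathcal N$, and let $\tau$ be the first time that $X_\tau\notin U$. We call $X_1\cdots X_{\tau-1}$ the *past* and $X_\tau X_{\tau+1}\cdots$ the *future*.

LEMMA 4.1. *Let $\Lambda$ be a finite set of labels, and fix a relation specifying which labels each past matches. Suppose that*

*(i) each past matches at most $\beta|\Lambda|$ labels, and*

*(ii) the pasts that match at least one label end in at most $w$ different windows.*

*Then for every $\gamma>0$ there is a set $H\subseteq\Lambda$ with $|H|\le w\beta|\Lambda|/\gamma$ and the following property. If $\Phi$ is a set of at most $M$ labels determined by the future, then*
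$$
\Pr(\text{the past matches a label in }\Phi\setminus H)\le M\gamma.
$$

We prove Lemma 4.1 in Appendix B.

*Proof of Theorem 4.1.* (a) Apply Lemma 2.3(a) with $K=q^\ell$ from (3.1), and represent the resulting mixture by Theorem 3.1(a). If $k\ge(1+\delta)k^*$, then $k\ln k\ge(1+\delta-o(1))\ln n$, which gives the second bound.

(b) Let
$$
u=\lceil\ln n\cdot\ln\ln n\rceil,\qquad K=n-u,\qquad \zeta=\sqrt{6\ln n/u}=o(1).
$$
Split the products into a set $U$ of size $u$ and a set $F=\{f_1,\dots,f_K\}$. There are vectors $a_1,\dots,a_K\in\{-1,1\}^U$ with
$$
|\langle a_m,\mathbf 1\rangle|\le\zeta u,\qquad |\langle a_m,a_{m'}\rangle|\le\zeta u\quad(m\ne m'). \tag{4.1}
$$
Indeed, for independent random signs, Hoeffding's inequality shows that each of these at most $n^2$ conditions fails with probability at most $2n^{-3}$.

Let $A_m=\{s\in U:a_m(s)=-1\}$. List $m$ consists of the elements of $A_m$ in increasing order, then $f_m$, then $0$. Let $\pi$ be the uniform mixture of these lists.

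Take any chain of order $k\le(1-\delta)k^*$, and let $\epsilon$ be its largest error in a single choice probability. Split its path at the first exit from $U$. Let $Q$ be the set of products in $U$ that do not occur in the past. Say that the past matches $m\in[K]$ if
$$
\sum_{s\in Q}a_m(s)>2\sqrt\zeta\,u .
$$
If a past matches $J\ge1$ labels, we sum this inequality over them and use Cauchy–Schwarz and (4.1):
$$
2J\sqrt\zeta\,u<\sqrt u\,\sqrt{Ju+J^2\zeta u}.
$$
Hence $J<1/(3\zeta)$. The number of windows over $U$ is at most $(u+1)^k\le n^{1-\delta+o(1)}$.

Apply Lemma 4.1 with $\gamma=\zeta$, taking $\Phi=\{m\}$ if $X_\tau=f_m$ and $\Phi=\emptyset$ if $X_\tau=0$. We obtain a set $H$ with $|H|\le(u+1)^k/(3\zeta^2)=o(K)$ and
$$
\Pr(X_\tau=f_m\text{ for some }m\notin H\text{ that the past matches})\le\zeta. \tag{4.2}
$$

We now compare the two models on three kinds of offer sets. First, $\pi(0,F)=0$, so
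$$
\Pr(X_\tau=0)\le\epsilon. \tag{4.3}
$$

Second, let $s$ be uniform on $U$ and offer $F\cup\{s\}$. By (4.1), the true probability of selecting $s$ averages at least $(1-\zeta)/2$. The chain selects $s$ exactly when $s\notin Q$. Therefore
$$
\mathbb E|Q|/u\le\tfrac12+\epsilon+o(1). \tag{4.4}
$$

Third, offer
$$
S_s=\{s\}\cup\{f_m: s\in A_m\text{ or }m\in H\}.
$$
Customer $m$ buys nothing exactly when $s\notin A_m$ and $m\notin H$. Thus $\mathbb E_s\,\pi(0,S_s)\ge\frac12-o(1)$.

For the chain to buy nothing, we must have $s\in Q$. In addition, either $X_\tau=0$, or $X_\tau=f_m$ with $m\notin H$ and $s\notin A_m$. If the past does not match $m$, then
$$
|Q\setminus A_m|=\tfrac12\Big(|Q|+\sum_{s\in Q}a_m(s)\Big)\le\tfrac12|Q|+\sqrt\zeta\,u.
$$
When $X_\tau=0$, we use $|Q|\le(|Q|+u)/2$ instead. By (4.2)–(4.4),
$$
\mathbb E_s\,\hat\pi(0,S_s)\le\frac{\mathbb E|Q|}{2u}+\frac{\Pr(X_\tau=0)}2+\sqrt\zeta+\zeta\le\frac14+\epsilon+o(1).
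$$
The two averages differ by at most $\epsilon$, so $\epsilon\ge1/8-o(1)$. □

### 4.2. An Example with Error Close to One

Theorem 4.1 leaves open the possibility that a short memory always predicts a fixed fraction of demand correctly. The next result rules this out.

THEOREM 4.2. *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that $\mathrm{err}(n,k)\ge1-\epsilon$ whenever $\ln n\ge C_\epsilon\,k\ln(2k)$. In particular, $\mathrm{err}(n,k)\to1$ if $k=o(\ln n/\ln\ln n)$.*

The example places many bottlenecks in sequence. A customer is described by a random matrix, and each product on her list consists of one row and one column of that matrix. She goes through the columns in order and uses the same rows throughout. A chain with short memory must introduce new rows to produce a typical new column. Offering a few randomly chosen rows then exposes the difference.

*Proof.* Let $\eta=\epsilon/8$ and set
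$$
c=\lceil\eta^{-2}\rceil,\qquad B=\lceil c/\eta\rceil,\qquad \mu=\frac{\eta}{cB}.
$$
Define $b_0=0$ and
$$
b_l=\lceil(cB\,b_{l-1}+c+1)/\mu\rceil\quad(l=1,\dots,B),\qquad b=b_1+\dots+b_B. \tag{4.5}
$$
The sequence $b_l$ is increasing, and all these numbers depend only on $\eta$. Choose $t=\lceil Ck\ln(2k)\rceil$, with $C=C(\eta)$ large enough that, for every $k\ge1$,
$$
\mu^{-1}B^{cB}\,(1+cBt2^b)^k\,2^{-t}\le\eta. \tag{4.6}
$$

*The model.* A *row* is a pair $(i,y)$ with $i\in[t]$ and $y\in\prod_{l=1}^B[2^{b_l}]$. A *column* is a pair $(l,v)$ with $l\in[B]$ and $v\in[2^{b_l}]^t$. There is one product for each row $(i,y)$ and column $(l,v)$ that satisfy $y_l=v_i$. We call $l$ its *level* and $i$ its *index*. The number of products is at most $t2^b\cdot B2^{tb_B}$, whose logarithm is $O_\eta(k\ln(2k))$. By Lemma 2.1, it suffices to prove the bound on this set of products.

A customer draws a $t\times B$ matrix with independent entries, those in column $l$ being uniform on $[2^{b_l}]$. Its $t$ rows and $B$ columns define $tB$ products. Her list contains these products, ordered by level and then by index, followed by $0$.

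*The bottlenecks.* Fix a chain of order $k$. Call a word of products *lean* if it involves at most $ct$ distinct rows and at most $cB$ distinct columns. For $1\le l\le B+1$, let $\tau_l$ be the first time that the path is at $0$ or at a product of level at least $l$.

For each $l\le B$, we apply Lemma 4.1 at time $\tau_l$, with the columns of level $l$ as labels. The past matches $(l,v)$ if it is lean and, for at least $\mu t$ indices $i$, it involves a row $(i,y)$ with $y_l=v_i$.

A match is witnessed by a subset of the at most $ct$ rows in the past, and this subset fixes at least $\mu t$ entries of $v$. We may therefore take
$$
\beta=2^{ct-\mu tb_l}.
$$
The last window of a lean past can be specified by listing $cB$ columns of level below $l$ and giving, for each position, either a blank or a row and one of the listed columns. We may therefore take
$$
w=(B2^{tb_{l-1}})^{cB}(1+cBt2^b)^k.
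$$
For $l=1$ the past is empty and this bound holds trivially. By (4.5) and (4.6), $w\beta/\mu\le\eta$.

Let $\Phi_l$ consist of the first $cB$ distinct columns of level $l$ in the future, or all of them if there are fewer. Lemma 4.1 with $\gamma=\mu$ gives a set $H_l$ containing at most a fraction $\eta$ of the columns of level $l$. Call level $l$ *exceptional* if the past at $\tau_l$ matches a column in $\Phi_l\setminus H_l$. Then
$$
\Pr(\text{level }l\text{ is exceptional})\le cB\mu=\eta. \tag{4.7}
$$

*A random offer set.* Mark each row with probability $\eta/t$ and each column with probability $\eta/B$, and choose $(l^*,i^*)$ uniformly from $[B]\times[t]$. All these choices are independent. Let $S$ contain

- every product whose row or column is marked,
- every product of level greater than $l^*$, and
- every product of level $l^*$ and index $i^*$.

Let $G\subseteq S$ be the set of products of level $l^*$ and index $i^*$ whose column is not in $H_{l^*}$.

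With probability at least $1-2\eta$, none of a true customer's rows or columns is marked. She then buys her product of level $l^*$ and index $i^*$. Its column is uniform among the columns of that level, so it lies in $H_{l^*}$ with probability at most $\eta$. Hence
$$
\mathbb E\,\pi(G,S)\ge1-3\eta. \tag{4.8}
$$

*The chain's prediction.* The path is independent of $S$. Suppose that the chain buys a product at time $T$ and that $X_1\cdots X_T$ is not lean. Then $X_1\cdots X_{T-1}$ involves at least $ct$ rows or at least $cB$ columns, all unmarked. So the first $ct$ distinct rows on the path are unmarked, or the first $cB$ distinct columns are. Each event has probability at most $e^{-c\eta}\le\eta$.

Let $I_l$ be the set of indices $i$ for which there is a time $T<\tau_{l+1}$ such that $X_1\cdots X_T$ is lean and $X_T$ has level $l$, index $i$, and a column outside $H_l$. This set depends only on the path. A purchase in $G$ at the end of a lean prefix implies $i^*\in I_{l^*}$, because all products of higher level are offered. Therefore
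$$
\mathbb E\,\hat\pi(G,S)\le2\eta+\frac1{Bt}\,\mathbb E\sum_{l=1}^B|I_l|. \tag{4.9}
$$

Fix a path and a level $l$ that is not exceptional and has $I_l\ne\emptyset$. For each $i\in I_l$, choose one product $X_T$ that witnesses its membership. The past at $\tau_l$ is lean, since it is a prefix of a lean word. Every witness has its column in $\Phi_l\setminus H_l$, and the past matches none of these columns. Thus, for each of these at most $cB$ columns, fewer than $\mu t$ witnesses with that column have a row that appeared before $\tau_l$.

It follows that at least $|I_l|-\eta t$ witnesses have rows that first appear during $[\tau_l,\tau_{l+1})$. These rows are distinct because their indices are distinct. They all occur in the longest lean prefix of the path, which involves at most $ct$ rows. The time intervals for different levels are disjoint, so
$$
\sum_{l\text{ not exceptional}}|I_l|\le ct+\eta Bt.
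$$
An exceptional level contributes at most $t$. By (4.7) and (4.9),
$$
\mathbb E\,\hat\pi(G,S)\le2\eta+c/B+\eta+\eta\le5\eta.
$$
Together with (4.8), this shows that some pair $(G,S)$ satisfies $\pi(G,S)-\hat\pi(G,S)\ge1-8\eta$. □

### 4.3. Relative Error and High Accuracy

The guarantees of Blanchet et al. (2016) are multiplicative. A multiplicative guarantee that is uniform over models and offer sets requires asymptotically as much memory as exact representation.

THEOREM 4.3. *Suppose that $1\le k\le n/\log_2(n+1)-4$. Then $\mathrm{err}(n,k)\ge2^{-n-1}$. Moreover, for every $C\ge1$ there is an MMNL model $\pi$ with positive weights such that every chain of order $k$ has an offer set $S$ with*
$$
\hat\pi(0,S)/\pi(0,S)\notin[1/C,\,C].
$$

We use the following form of Warren's theorem (see Goldberg and Jerrum 1995). If $m\ge P$, then $m$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDm/P)^P$ sign vectors in $\{-,0,+\}^m$.

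*Proof.* Let $\mathcal A$ be the family of subsets of $\mathcal N$ of size $\lfloor n/2\rfloor$, and let $m=|\mathcal A|\ge2^n/(n+1)$. There are $D\le(n+1)^k$ windows and $P=D(n+1)$ transition probabilities. The hypothesis gives $2^n\ge(n+1)^{k+4}$ and $n\ge2$. Hence $m\ge(n+1)^2P>(n+6)P$.

We may assume that every unreachable window moves directly to $0$. For an offer set $S$, let $T_S$ be the matrix of transitions between windows that append a product outside $S$. By Assumption 2.1, its spectral radius is less than one, so $\det(I-T_S)>0$. Cramer's rule expresses $\hat\pi(0,S)$ as a polynomial of degree at most $D$ in the transition probabilities, divided by this determinant.

Thus, for fixed $\gamma$, the condition $\hat\pi(0,S)>\gamma$ is determined by the sign of a polynomial of degree at most $D$. As the chain varies, the family
$$
\{A\in\mathcal A:\hat\pi(0,\mathcal N\setminus A)>\gamma\}
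$$
takes at most $(8em)^P\le2^{(n+5)P}<2^m-1$ values. Some nonempty family $\mathcal F\subseteq\mathcal A$ is therefore not among them.

Let $\pi_{\mathcal F}$ be the uniform mixture of the lists consisting of a set $A\in\mathcal F$, in increasing order, followed by $0$. For $A\in\mathcal A$, the probability $\pi_{\mathcal F}(0,\mathcal N\setminus A)$ is at least $1/m$ if $A\in\mathcal F$, and is zero otherwise. Consequently, every chain has an offer set $S$ on which either
$$
\pi_{\mathcal F}(0,S)\ge1/m\ \text{ and }\ \hat\pi(0,S)\le\gamma,
\qquad\text{or}\qquad
\pi_{\mathcal F}(0,S)=0\ \text{ and }\ \hat\pi(0,S)>\gamma.
$$

Taking $\gamma=1/(2m)$ proves the first claim. For the second, take $\gamma=1/(3Cm)$ and use Lemma 2.1 to choose an MMNL model $\pi$ within distance $\gamma/C$ of $\pi_{\mathcal F}$. In the first case, $\pi(0,S)\ge2/(3m)>C\hat\pi(0,S)$. In the second, $\hat\pi(0,S)>\gamma\ge C\pi(0,S)$. □

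The preceding results determine the required order, up to a constant factor, at every sufficiently high accuracy.

COROLLARY 4.1. *For large $n$ and $0\le\epsilon\le1/9$, let $L=\min\{n,\ln(n/\epsilon)\}$, with $L=n$ when $\epsilon=0$. The smallest $k$ with $\mathrm{err}(n,k)\le\epsilon$ is $\Theta(L/\ln L)$, with absolute implied constants.*

*Proof.* The upper bound follows from Theorem 3.1(b) if $L=n$, and from Theorem 4.1(a) otherwise. If $\ln n\ge L/2$, the lower bound follows from Theorem 4.1(b). If not, then $\epsilon\le e^{-L/2}$. Let $n'=\lfloor L/2\rfloor$, so that $n'\le n$ and $2^{-n'-1}>\epsilon$ for large $n$. Theorem 4.3 and Lemma 2.1 give $k>n'/\log_2(n'+1)-4$. □

## 5. Chains without Revisits

A self-avoiding chain cannot record information by returning to earlier products. It can still record information by slightly changing the order of a list, at some cost in accuracy. This method is optimal up to a constant factor.

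THEOREM 5.1. *For all large $n$ and all $2\le k\le n/4$,*
$$
\mathrm{err}^\circ(n,k)=\Theta\Big(\min\Big\{1,\ \frac{\ln n}{k\ln k}\Big\}\Big),
$$
*with absolute implied constants.*

*Proof. Upper bound.* Let $b=\lfloor k/2\rfloor$ and $d=\lceil18\ln n/\ln k\rceil$. Since the error never exceeds one, we may assume that $\ln n/(k\ln k)$ is below a small absolute constant. Then $d\le b/2$ and $b/2\ge\sqrt k$.

Draw a permutation from $\pi$. Cut it into consecutive blocks of length $b$, leaving any shorter remainder unchanged. In each block, choose an ordered $d$-tuple of distinct entries uniformly at random, and move these entries to the end of the block in that order. Call the resulting RUM $\pi'$. For any offer set, the choice can change only if the originally selected element is moved. Hence $\Delta(\pi,\pi')\le d/b$.

Draw $K=n^3$ permutations independently from $\pi'$. By Lemma 2.3(a), their uniform mixture is within $1/n$ of $\pi'$ with probability $1-o(1)$.

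Given an unperturbed permutation, a perturbed block takes any particular value with probability at most $(b/2)^{-d}\le n^{-9}$, because its last $d$ entries reveal the chosen tuple. The probability that a block of one sample occurs as a contiguous word in another sample is therefore at most
$$
K^2(n+1)^2n^{-9}=o(1).
$$
Fix samples that have the stated accuracy and no such occurrence.

Any $k$ consecutive entries of a sample contain a complete block. They therefore identify the sample, the position in it, and the next symbol. By Lemma 2.2, a uniformly chosen sample, stopped at $0$, is the path of a chain of order $k$. This chain is self-avoiding, and its error is at most $d/b+1/n=O(\ln n/(k\ln k))$.

*Lower bound.* Let $L=2k$ and $K=\lfloor n/4\rfloor$. By Lemma 2.1, it suffices to use the $2K+L\le n$ products
$$
F=\{f_1,\dots,f_K\},\qquad \{x_1,\dots,x_L\},\qquad G=\{g_1,\dots,g_K\}.
$$
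Let $\pi$ be the uniform mixture of the lists $(f_m,x_1,\dots,x_L,g_m,0)$ for $m\in[K]$. Suppose that a self-avoiding chain of order $k$ has error $\epsilon\le1/32$. Let $\tau$ be its first time in $G\cup\{0\}$.

Offering everything shows that $X_1\in F$ with probability at least $1-\epsilon$. Offering $G$ shows that $X_\tau\in G$ with probability at least $1-\epsilon$.

Let $V$ be the number of labels $m$ such that $f_m$ or $g_m$ occurs on the path. Offer each pair $\{f_m,g_m\}$ independently with probability $1/2$, and offer nothing else. The average no-purchase probability is $1/2$ in the true model and $\mathbb E\,2^{-V}$ in the chain. Therefore
$$
\tfrac12-\epsilon\le\mathbb E\,2^{-V}\le\tfrac12+\tfrac12\Pr(V=0)-\tfrac14\Pr(V\ge2).
$$
Since $\Pr(V=0)\le\epsilon$, we get $\Pr(V\ge2)\le6\epsilon$. The chain is self-avoiding, so with probability at least $1-8\epsilon$ its path up to time $\tau$ has the form
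$$
f_m,\ \text{a word in }x_1,\dots,x_L,\ g_m\qquad\text{for some }m. \tag{5.1}
$$

Call $x_i$ *punctual* if the chain selects it from $\{x_i,\dots,x_L\}\cup G$. Each $x_i$ is punctual with probability at least $1-\epsilon$. By Markov's inequality, with probability at least $3/4$, at most $z=\lfloor4\epsilon L\rfloor$ of them are not punctual. Let $E$ be the event that this holds together with (5.1). Then $\Pr(E)\ge1/2$.

On $E$, all punctual products occur in the middle word of (5.1), in increasing order. That word is determined by naming the nonpunctual products and giving the position, or absence, of each. It therefore has at most $w=(L+1)^{2z}$ possible values. Its length is at least $L-z\ge k$. Hence, on $E$, the window $W_{\tau-1}$ lies in a fixed set $\mathcal W$ of at most $w$ windows.

Say that the past at $\tau$ matches $m$ if it starts with $f_m$ and its last window is in $\mathcal W$. Apply Lemma 4.1 with $\beta=1/K$, $\gamma=1/8$ and $\Phi=\{m:X_\tau=g_m\}$. We obtain a set $H$ with $|H|\le8w$. On $E$, the past matches the label in $\Phi$. Thus
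$$
\frac12\le\Pr(E)\le\frac18+\Pr(X_1=f_m\text{ for some }m\in H)\le\frac18+\frac{8w}K+\epsilon,
$$
where the last inequality follows by offering everything.

It follows that $w\ge K/32$. Since $\ln w\le16\epsilon k\ln(2k+1)$, we conclude that
$$
\mathrm{err}^\circ(n,k)\ge\min\Big\{\frac1{32},\ \frac{\ln(K/32)}{16k\ln(2k+1)}\Big\}. \qquad\square
$$

## 6. Small Offer Sets and Assortment Optimization

We now allow revisits again.

### 6.1. Order Two Suffices for Small Offer Sets

When few products are offered, a visit to a randomly chosen product rarely causes a purchase. A chain can use such visits to identify the customer's segment.

THEOREM 6.1. *(a) Let $n\ge6$, $1\le s\le n$ and $K=\lfloor n/6\rfloor$. For every RUM $\pi$ there is a chain of order two such that*
$$
\Delta_S(\pi,\hat\pi)\le\frac sK+\sqrt{\frac{s\ln(2en/s)}K}\qquad\text{for all }|S|\le s.
$$
*This bound tends to zero if $s=o(n)$.*

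*(b) For every $\epsilon\in(0,1)$ there is an $s_0$ such that, for all $n\ge s_0$, some RUM forces every first-order chain to have error at least $1-\epsilon$ on an offer set of size at most $s_0$.*

*Proof.* (a) Choose $K$ lists as in Lemma 2.3(b). Give each product a color $\chi\in\mathbb Z_6$, using every color at least $K$ times. Assign to each list six *anchor* products, one of each color, with no anchor shared between lists. Anchors may also occur as ordinary entries of the lists.

The sets $D=\{0,1,3\}$ and $D'=\{2,4,5\}$ are disjoint and satisfy $D+D'=\mathbb Z_6$. Replace a list $(x_1,\dots,x_r,0)$ by the word
$$
a_0,x_1,a_1,x_2,\dots,x_r,a_r,0,
$$
where the $a_i$ are anchors of that list chosen so that
$$
\chi(x_i)-\chi(a_{i-1})\in D,\qquad\chi(a_i)-\chi(x_i)\in D'\qquad(1\le i\le r).
$$
Such anchors exist because $D+D'=\mathbb Z_6$.

The color difference of two consecutive products tells us which of them is serving as an anchor. That product identifies the list, and the other identifies the position in it. The next symbol is therefore determined. By Lemma 2.2, the uniform mixture of these words is a chain of order two.

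If $S$ contains no anchor of a given list, the list and its word make the same choice. At most $s$ of the $K$ lists have an anchor in $S$, which proves the bound.

(b) Theorem 4.2, applied with $k=1$ and $\epsilon/2$, gives an $s_0$ and a RUM on $s_0$ products at distance at least $1-\epsilon$ from every first-order chain. Extend this RUM to $n$ products by ranking the new products after $0$. Given a first-order chain on all $n$ products, delete the new products from its path. By the strong Markov property, the result is a first-order chain. Its choice probabilities on subsets of the original $s_0$ products are unchanged. □

### 6.2. Assortment Optimization

For revenues $r\in\mathbb R^n_+$, let $R(S)=\sum_{j\in S}r_j\pi(j,S)$ and $\mathsf{OPT}=\max_SR(S)$. Define $\hat R(S)$ from $\hat\pi$ in the same way. Theorem 5.2 of Blanchet et al. (2016) gives a revenue guarantee that depends on the model and on the assortments involved. Additional memory removes this dependence, but the class of chains is then no longer tractable.

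THEOREM 6.2. *(a) Let $n\ge3$ and $\epsilon\in(0,1)$. For every RUM there is a chain of order $O(\ln(n/\epsilon)/\ln\ln(n/\epsilon))$ such that, for every $r\in\mathbb R^n_+$, every maximizer $S$ of $\hat R$ satisfies $R(S)\ge(1-\epsilon)\mathsf{OPT}$.*

*(b) For every fixed $\delta\in(0,1)$, maximizing $\hat R$ for a given chain of order two on $n$ products is NP-hard to approximate within a factor $n^{1-\delta}$.*

*Proof.* (a) Let $p_j=\pi(j,\{j\})$ and number the products so that $p_1\ge\dots\ge p_n$. Note that $r_jp_j\le\mathsf{OPT}$ for all $j$. Group the lists by the highest-numbered product they contain, keeping the list $(0)$ separate. Group $i$ has probability $\theta_i\le p_i$.

Using Lemma 2.3(a), replace each group of positive probability by $\lceil4n^3/\epsilon^2\rceil$ of its lists, with the same total probability and with conditional error at most $\epsilon/(2n)$. On any offer set, the revenue from group $i$ changes by at most
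$$
\frac{\epsilon}{2n}\,\theta_i\max_{j\le i}r_j\le\frac{\epsilon}{2n}\max_{j\le i}p_jr_j\le\frac{\epsilon}{2n}\mathsf{OPT}.
$$
The new mixture has $O(n^4/\epsilon^2)$ lists and does not depend on $r$. Represent it by Theorem 3.1(a). Then $|\hat R(S)-R(S)|\le(\epsilon/2)\mathsf{OPT}$ for all $S$ and $r$, which proves the claim.

(b) Aouad et al. (2018) prove that assortment optimization for a mixture of lists on $n$ products is NP-hard to approximate within $n^{1-\delta}$, for every fixed $\delta\in(0,1)$. Their reduction from independent set uses one product and one list per vertex.

Given such an instance, add a new product $a_m$ of zero revenue for each list $m$. Replace list $(x_1,\dots,x_r,0)$ by $a_m,x_1,a_m,\dots,x_r,a_m,0$. Two consecutive products determine the list and the position, so this is a chain of order two on $2n$ products. Removing the new products from an assortment never lowers its revenue, and assortments without them earn their original revenue. The reduction therefore preserves approximation ratios. Doubling the number of products is absorbed by adjusting $\delta$. □

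## 7. Concluding Remarks

No fixed amount of memory makes the Markov chain model a uniform approximation to all random utility models. With revisits allowed, the required order is asymptotically $\ln n/\ln\ln n$ for any fixed additive error in $(0,1/8)$, and $n/\log_2n$ for any fixed multiplicative factor. The two requirements have different causes. The second comes from the number of parameters. The first comes from the limited information that a window of popular products can carry.

Three questions remain open. We have not determined the limiting error at order $c\ln n/\ln\ln n$ for fixed $c\in(0,1)$. Our lower bounds concern predictions, so a smaller order than that in Theorem 6.2(a) may suffice if one asks only for good assortments. Finally, it would be useful to know which of the upper bounds can be attained efficiently from sales data.

## Appendix A: Proofs of Lemmas 2.1, 2.2 and 2.3

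*Proof of Lemma 2.1.* A chain of order $k$ is also a chain of order $k+1$, which gives monotonicity in $k$.

For monotonicity in $n$, extend a RUM by a set $Z$ of new products, all ranked after $0$. Given a chain on the enlarged set, redirect every transition into $Z$ to $0$. This gives a chain of the same order on the original products and preserves self-avoidance. Its choice distribution on $S$ is obtained from that of the given chain on $S\cup Z$ by merging $Z$ with $0$. The same relation holds for the two RUMs, and merging outcomes cannot increase total variation distance.

Finally, give the element in position $i$ of a permutation the MNL weight $z^i$. As $z\downarrow0$, the MNL choice probabilities converge to those of the permutation on each of the finitely many offer sets. Apply this to every list in the mixture. □

*Proof of Lemma 2.2.* For windows of length $k$, use the given function as the transition rule. A shorter window is the entire history, so use the conditional distribution of the next symbol given that history. Send windows that never occur to $0$. The chain and the word then have the same conditional distributions after every history of positive probability. □

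*Proof of Lemma 2.3.* For fixed $S$ and $G\subseteq S_+$, Hoeffding's inequality gives
$$
\Pr\big(\pi(G,S)-\pi_K(G,S)>\epsilon\big)\le e^{-2K\epsilon^2}.
$$
There are $2\cdot3^n$ pairs $(S,G)$, so a union bound proves (a). The number of pairs with $|S|\le s$ is
$$
2\sum_{i\le s}\binom ni2^i\le2(2en/s)^s.
$$
The failure probability in (b) is therefore at most $2(2en/s)^{-s}<1$. □

## Appendix B: Proofs of Lemmas 3.1 and 4.1

*Proof of Lemma 3.1.* We run the register model and write a word as it proceeds. During a start-up phase, write each drawn product only on its first occurrence. If $0$ is drawn, write it and stop. The phase ends once $q+1$ distinct products have been written. Denote these by $a_0<a_1<\dots<a_q$.

For the draw that ends the start-up phase, and for each later draw $j\ne0$, write the *frame*
$$
a_0\,a_0\,a_1\cdots a_q\ \ j\ \ a_{h_1}\cdots a_{h_\ell},
$$
where $j$ is the product drawn and $h$ is the register after the update. If a later draw is $0$, write $a_0a_0a_1\cdots a_q\,0$ and stop. The first occurrences of symbols in this word have the same order as in the sequence of draws. The two therefore make the same choice from every offer set.

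A frame has $F=\ell+q+3$ slots. Let $k=(q+1)+(F+1)=\ell+2q+5$, and consider a written history of at least $k$ products. Its last $F+1$ symbols all belong to frames. Exactly one of their $F$ adjacent pairs is the leading pair $a_0a_0$ of a frame.

This pair can be recognized from those symbols alone. Every adjacent pair of equal symbols has the form $a_sa_s$, because at most one of its two slots is a slot for $j$. Outside a leading pair, $a_0$ can occur only in a slot for $j$, and both neighbors of such a slot lie in $\{a_1,\dots,a_q\}$. The leading pair is thus the unique adjacent equal pair with the smallest product number.

Locating it tells us which slot comes next. The last $F$ symbols contain the most recent entry of every slot, and in particular they reveal $a_0,\dots,a_q$. There are three cases.

1. The next slot is one of the first $q+2$ slots of a frame. Its entry equals the symbol $F$ positions earlier.
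2. The next slot is the slot for $j$. The last $F$ symbols contain the product $i$ and the entire register $h$ of the preceding frame. The written history is determined by the run of the register model up to that frame. By the Markov property of the register model, the next symbol has conditional distribution $p(\cdot\mid h,i)$.
3. The next slot holds digit $s$. The last $F$ symbols contain the old digit $h_s$ and the new product $j$. The next symbol is $a_{\phi_s(h_s,j)}$.

In each case the conditional distribution is a fixed function of the last $k$ symbols. Lemma 2.2 completes the proof. □

*Proof of Lemma 4.1.* Let $x$ be a word over $U$, and let $y$ be a continuation that starts outside $U$ and ends at $0$. The probability that the path equals $xy$ is the probability of the prefix $x$, multiplied by a quantity that depends only on $y$ and the last window of $x$. Hence the past and the future are conditionally independent given $W=W_{\tau-1}$.

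For each value $\omega$ of $W$ that has positive probability, and each $v\in\Lambda$, let
$$
p_\omega(v)=\Pr(\text{the past matches }v\mid W=\omega).
$$
By (i), $\sum_vp_\omega(v)\le\beta|\Lambda|$. By (ii), the function $p_\omega$ is nonzero for at most $w$ values of $\omega$. Therefore the set
$$
H=\{v:p_\omega(v)>\gamma\text{ for some }\omega\}
$$
has at most $w\beta|\Lambda|/\gamma$ elements.

Condition on $W=\omega$ and on the future, which fixes $\Phi$. By conditional independence, the probability that the past matches a label in $\Phi\setminus H$ is at most
$$
\sum_{v\in\Phi\setminus H}p_\omega(v)\le M\gamma.
$$
Averaging over $W$ and the future proves the lemma. □
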